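# Sharp Safety Tubes for Slow Path Following by a Fixed-Pitch Quadrotor under Rotor Failure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback can hold a quadrotor with one failed rotor exactly on a path if the rotor thrusts are unconstrained. This paper determines how much of that guarantee survives when the thrusts are nonnegative and bounded. We use the nonlinear rigid-body model with linear rotational damping and inertia parameter $\gamma=1+(J_3-J_2)/J_1\in(1,2]$. The path is a smooth closed space curve without vertical tangents. It is flown within a fixed factor of a small speed $v$, with otherwise free timing. If its ground track turns both ways, the thinnest tube in which the vehicle can remain has radius of order exactly $v^{15/(\gamma+1)}$. If the track always turns against the vehicle's spin and the speed band is wide enough, the exponent is $\min\{20/(\gamma+1),15/2\}$. The lower bounds hold for every controller and initial state. Explicit flights from suitable spinning initial states attain them.

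## I. Introduction

A quadrotor that loses a rotor near obstacles needs a safety margin around its planned path. The best possible margin is zero, which is called path invariance. Al Lawati and Akhtar [1] obtain it by quasi-static feedback, simplifying the dynamic feedback of [2]. Their theorem does not restrict the sign of the individual thrusts. For fixed-pitch propellers this matters even at low speed, because the rotor opposite the failed one already produces zero thrust at upright hover.

Related work treats hijacked rotors [3] and slung payloads [4], and [4] notes that nonnegativity must be checked separately. Designs that respect the constraint include relaxed hovering on a small orbit [5] and predictive control [6]. Simha et al. [7] observe a persistent tracking error in simulation and attribute it to the one-signed torque. To our knowledge, no published result bounds the unavoidable distance from a geometric path or finds its order.

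We determine the order of the least tube radius $\varepsilon^*(v)$ as $v\to0$, for closed paths without vertical tangents and $1<\gamma\le2$.

| Ground track | Order of $\varepsilon^*(v)$ | Flat airframe ($\gamma=2$) |
|---|---|---|
| turns both ways | $v^{15/(\gamma+1)}$ | $v^5$ |
| always turns against the spin | $v^{\min\{20/(\gamma+1),\,15/2\}}$ | $v^{20/3}$ |
| always turns with the spin | $v^{15/2}$ if $\gamma<5/3$; zero if $\gamma>5/3$ | zero |

The last two rows assume the speed-band condition (6). The contributions are:

1. Explicit flights that respect the thrust limits and achieve these radii (Proposition 1).
2. Matching lower bounds for arbitrary measurable thrusts (Theorem 1). In the first two rows, no controller can extend the invariance guarantee of [1] to slow fixed-pitch flight.

Three ideas are borrowed. Timing is used as an extra control, as in [8]. The two-thirds power law [9] cancels the normal jerk, as observed in [10]. One-signed inputs are tested against one-signed adjoint solutions, as in positive controllability [11].

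Sections II and III give the model and the problem. Section IV constructs the flights, Section V proves the lower bounds, Section VI gives an example, and Section VII concludes.

*Notation.* Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the vehicle, the path and the speed band. All estimates are for small $v$, and $o(\cdot)$ refers to $v\to0$. The parameters $K$ and $\theta$ below affect how small $v$ must be, but not the implied constants. Dots are time derivatives, primes are phase derivatives, and $\operatorname{osc}$ is oscillation over time intervals of bounded length.

"Interpolation" refers to two standard facts. On a half-line, $|f|\lesssim\varepsilon\le1$ and $|f^{(n)}|\lesssim1$ imply $|f^{(j)}|\lesssim\varepsilon^{1-j/n}$ for $j\le n$. Also, if $|\ddot f|\lesssim1$ and $f$ varies by $O(l^2)$ on an interval of length $l$, then $|\dot f|\lesssim l$ there.

## II. Modeling

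Let $p$ be the position, $R=[b_1\ b_2\ b_3]$ the attitude and $\Omega$ the body angular velocity. With $e_3$ pointing down,

$$\ddot p=ge_3-\frac{u_t}{m}b_3,\qquad \dot R=RS(\Omega),\qquad J\dot\Omega=\tau-\Omega\times J\Omega-kJ\Omega. \tag{1}$$

Here $S(\Omega)x=\Omega\times x$, $J=\operatorname{diag}(J_1,J_2,J_3)$ and $k>0$.

### A. Rotor failure model

After rotor 2 fails,

$$u_t=f_1+f_3+f_4,\quad \tau=\big(\ell f_4,\ \ell(f_3-f_1),\ c_d(f_1+f_3-f_4)\big),\quad 0\le f_i\le f_{\max}. \tag{2}$$

Without the inequalities, this is the failure model of [1]. As there, the failure constrains $\tau$, so the damping acts as an external drag torque. We choose units in which $m$, $g$ and the hover spin rate $c_dmg/(kJ_3)$ equal one.

Write $p=P+he_3$ and $rb_3=e_3-q$, with $P,q$ horizontal and $r=(1+|q|^2)^{1/2}$. Put $\zeta=u_t/r$. Since $\dot b_3=\Omega_2b_1-\Omega_1b_2$,

$$\ddot P=\zeta q,\quad \ddot h=1-\zeta,\quad r\Omega_1=\dot q\cdot b_2,\quad r\Omega_2=-\dot q\cdot b_1,\quad \dot r=-\dot q\cdot b_3. \tag{3}$$

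Let $\gamma=1+(J_3-J_2)/J_1$ and $F=r\ell f_4/J_1$. The first Euler equation and $\dot b_2=\Omega_1b_3-\Omega_3b_1$ give

$$F=\Big(\frac{d}{dt}+k-\frac{\dot r}{r}\Big)(\dot q\cdot b_2)-(\gamma-1)\Omega_3\,\dot q\cdot b_1 \tag{4a}$$

$$\phantom{F}=\Big(\ddot q+\Big(k-\frac{2\dot r}{r}\Big)\dot q\Big)\cdot b_2-\gamma\Omega_3\,\dot q\cdot b_1. \tag{4b}$$

The third Euler equation is

$$\dot\Omega_3+k(\Omega_3-1)=k(u_t-1-2f_4)-\frac{J_2-J_1}{J_3}\Omega_1\Omega_2. \tag{5}$$

## III. Problem formulation

**Assumption 1.**

- **A1** $1<\gamma\le2$ and $f_{\max}>mg/2$.
- **A2** The path $\mathcal C$ is a smooth, oriented, closed, embedded curve without vertical tangents.

Every rigid body has $\gamma\le2$, with equality for a flat one. The condition $\gamma>1$ means $J_3>J_2$.

Write the path as $\Gamma(s)+H(s)e_3$, where the ground track $\Gamma$ is horizontal and parameterized by arc length. The track may cross itself. Set $T=\Gamma_s$, $N=e_3\times T$ and $T_s=\kappa N$. Thus $\kappa>0$ means that the track turns in the sense of the spin. Near $\mathcal C$ we use the coordinates

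$$p=\Gamma(s)+yN(s)+(H(s)+y_v)e_3.$$

**Problem 1.** Fix $\Lambda>1$. For small $\varepsilon$, an $(\varepsilon,v)$-flight is a solution of (1)–(2) with measurable thrusts such that, for all large times,

- **G1** $\operatorname{dist}(p,\mathcal C)\le\varepsilon$;
- **G2** $v/\Lambda\le\dot s\le\Lambda v$.

Find the infimum $\varepsilon^*(v)$ of the radii for which such a flight exists.

For tracks with nowhere-zero curvature we use the condition

$$\max|\kappa|<\Lambda^6\min|\kappa|. \tag{6}$$

It says that a two-thirds law $\dot s=cv|\kappa|^{-1/3}$ fits strictly inside the band G2.

## IV. Solution using phase-locked motion

For an upright vehicle with yaw phase $\psi$ relative to the track, the axes $b_1,b_2$ equal

$$\hat b_1=\cos\psi\,T+\sin\psi\,N,\qquad \hat b_2=-\sin\psi\,T+\cos\psi\,N. \tag{7}$$

A jerk $wT+zN$ then contributes $L_Tw+L_Nz$ to the leading part of (4b), where

$$L_Tw=-(w'+kw)\sin\psi-\gamma w\cos\psi,\qquad L_Nz=(z'+kz)\cos\psi-\gamma z\sin\psi.$$

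On $(0,\pi)$ define $M=e^{k\psi}\sin^{\gamma-1}\psi$ and $\langle G\rangle=\int_0^\pi MG\big/\int_0^\pi M$. Let $G_*=-L_N1=\gamma\sin\psi-k\cos\psi$ there, extended $\pi$-periodically. Direct calculation gives

$$ML_Tw=-(Mw\sin\psi)',\qquad \int_0^\pi MG_*=\Big(\gamma+\frac{k^2}{\gamma}\Big)\int_0^\pi M\sin\psi>0. \tag{8}$$

So tangential jerk redistributes $F$ within a half-turn without changing its weighted mean. We raise that mean by a lateral bump of width $\delta$ and height of order $\delta^5$ at the phases $\pi\mathbb Z$.

Fix a real number $n$ with $\max\{1,\gamma-\frac14\}<n<\gamma$. Put

$$D=(\delta^2+\sin^2\psi)^{1/2},\qquad B=\delta^{n-1}D^{-n}.$$

Then $\int_0^\pi B\asymp1$, $\delta^{n-1}\lesssim DB\le1$ and $\int_0^\pi DB\lesssim\delta^{n-1}$. Write $f\prec b$ for $|f|+D|f'|\lesssim b$. Call $f$ antiperiodic if $f(\psi+\pi)=-f(\psi)$.

**Lemma 1.** For every smooth $\pi$-periodic $G$ there is a smooth antiperiodic $X=\mathcal SG$ with $L_TX'''=G-\langle G\rangle$. If $G\prec B$, then $|\langle G\rangle|\lesssim\delta^{n-1}$, $X'''\prec B$, and

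$$X''=-\frac1{2\gamma-2}\int_0^\pi G+O(DB)\quad\text{on }[0,\pi].$$

*Proof.* Let $G_0=G-\langle G\rangle$ and $w=-(M\sin\psi)^{-1}\int_0^\psi MG_0$. By (8), $L_Tw=G_0$. Rescaling the integral gives

$$w(\psi)=\int_0^1t^{\gamma-1}A(t,\psi)\,G_0(t\psi)\,dt$$

with $A$ smooth on $[0,1]\times(-\pi,\pi)$. This extends $w$ to a smooth solution on $(-\pi,\pi)$. It is bounded at $\pi$ because $\langle G_0\rangle=0$.

Nonzero homogeneous solutions are unbounded at $\pi$, so $w(\psi)=-w(\psi-\pi)$ on $(0,\pi)$. Hence $w$ extends smoothly and antiperiodically. An antiperiodic function has a unique antiperiodic primitive, bounded by its $L^1(0,\pi)$ norm. Three integrations define $X$.

The bound on $\langle G\rangle$ follows from $n<\gamma$. For $|\psi|\le\pi/2$ we have $D(t\psi)\gtrsim tD(\psi)$, so

$$|w|+D|w'|\lesssim\int_0^1t^{\gamma-1}B(t\psi)\,dt\lesssim B(\psi).$$

Thus $X''=X''(\pi/2)+O(DB)$ on $[0,\pi]$. Finally, integration by parts gives

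$$\int_0^\pi G_0=\int_0^\pi X''\big(k\cos\psi-(\gamma-1)\sin\psi\big)=-(2\gamma-2)X''(\pi/2)+O(\delta^{n-1}).\qquad\square$$

**Proposition 1.** Under Assumption 1, for small $v$:

1. $\varepsilon^*(v)\lesssim v^{5\alpha}$ with $\alpha=3/(\gamma+1)$.
2. Under (6), the same holds with $\alpha=\min\{4/(\gamma+1),3/2\}$.
3. Under (6), if $\kappa>0$ and $\gamma>5/3$, then $\varepsilon^*(v)=0$.

*Proof.* In case 3 put $\alpha=3/2$. In all cases let $\delta=Kv^\alpha$, with $K$ a large constant. Choose the reference timing $\dot s_0=v$ in case 1, and the two-thirds law otherwise. Put $\rho=\kappa\dot s_0$. The jerk of $\Gamma(s_0)$ has components

$$j_T=\dddot s_0-\kappa^2\dot s_0^3,\qquad j_N=3\kappa\dot s_0\ddot s_0+\kappa_s\dot s_0^3.$$

Both are $O(v^3)$, and each time derivative gains a factor $v$. In cases 2 and 3, $j_N=0$.

*Step 1: profiles.* Let $B_0$ be the multiple of $\delta^2D^{-3}$ with ordinary mean one. Then $B_0\prec B_0\lesssim B$ and $\langle B_0\rangle\lesssim\delta^{\gamma-1}$. Let $X_0$ be the $\pi$-periodic mean-zero solution of $X_0'''=B_0-1$. It is bounded together with two derivatives. Define

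$$G_1=Kv^3B_0+v^{2/5}\delta^2B,\qquad X_1=\mathcal SG_1,\qquad I=\frac1{2\gamma-2}\int_0^\pi G_1.$$

Since $\delta^2\ge K^2v^3$ and $\alpha(\gamma-n)<2/5$,

$$I\asymp Kv^3+v^{2/5}\delta^2\lesssim\delta^2/K,\qquad \langle G_1\rangle\lesssim\delta^{\gamma+1}/K.$$

In cases 1 and 2, choose an even $Y_0\in C_c^\infty(-1,1)$ with $\int_0^1t^{\gamma-1}Y_0''''\,dt=1$. To obtain it, take a function in $C_c^\infty(0,1)$ with moments $0,0,1$ against the independent functions $1,t^2,t^{\gamma-1}$. Extend it evenly and integrate four times.

Let $Y$ be antiperiodic and equal to $K^{-1/2}\delta^5Y_0(\psi/\delta)$ for $|\psi|\le\pi/2$. Then

$$L_NY'''\prec K^{-1/2}\delta^2B,\qquad \langle L_NY'''\rangle\asymp K^{-1/2}\delta^{\gamma+1},\qquad \int_0^\pi L_NY'''=O(\delta^6).$$

The middle quantity is positive, because its leading part comes from $Y''''\cos\psi$ and both endpoints contribute positively. The last estimate follows by parts. Set $X_2=-\mathcal S(L_NY''')$.

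In case 3, fix a smooth $\pi$-periodic $G_2\le G_*$ with $\langle G_2\rangle>0$, which exists by (8). Set $Y=0$ and $X_2=-3\rho I\,\mathcal SG_2$.

In all cases let $X(t,\psi)=j_TX_0+X_1+X_2$. Lemma 1 gives

$$\begin{gathered}|X|+|X'|\lesssim v^2,\qquad |X|+|X'|+|X''|\lesssim I+\delta^2DB,\\ |X'''|\lesssim v^3+\delta^2B,\qquad |X''''|\lesssim v^3+K^{-1/2}\delta^2B/D.\end{gathered} \tag{9}$$

*Step 2: the flight.* Let $\vartheta$ and $\vartheta_0$ be the continuous horizontal headings of $b_1$ and $T(s_0)$. Put $\vartheta(t)=t$ for $t\le0$, and $\Omega_3(0)=1$. With a smooth probability density $\varrho$ supported in $[1,2]$, define

$$\varphi(t)=\int\varrho(u)\big(\vartheta(t-u)+u\big)\,du-\vartheta_0(t),$$

and prescribe

$$s=s_0+x,\qquad x=X(t,\varphi),\qquad p=\Gamma(s)+Y(\varphi)N(s)+H(s)e_3. \tag{10}$$

On each unit interval, $\varphi$ is smooth and determined by the past. Equations (3) then determine $u_t$ and $b_3$, and express $\Omega_1,\Omega_2$ through $b_1$. Equation (4b) defines $f_4$, and the second Euler equation defines $\tau_2$. What remains is a differential equation for $(b_1,\Omega_3)$. It is affine in $\Omega_3$, so it has no finite escape time. We obtain an exact solution of (1), whose thrusts must now be checked.

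Put $\xi=v^{1/2}\delta$, so that $v^2+\delta^2\lesssim\xi/K$ and $\xi\le v^{5/4}$. Assume that $|\dot\vartheta-1|\le\xi$ up to the present time. Then

$$\varphi=\vartheta-\vartheta_0+O(\xi),\qquad \dot\varphi=1+O(v),\qquad \varphi^{(j)}=O(\xi)\quad(j=2,3,4).$$

*Step 3: expansion.* Let $\mathcal E=v^4+v^{5/4}I+v^{1/2}\delta^2B$, with all profiles evaluated at $\varphi$. The chain rule, (9) and Lemma 1 give

$$\rho\ddot x=-\rho I\operatorname{sgn}\sin\varphi+O(\mathcal E),\qquad \dddot x=X'''+O(\mathcal E),\qquad x^{(4)}=X''''+O(\mathcal E/D).$$

Since $|x|+|\dot x|\lesssim v^2$, the jerk of $\Gamma(s)$ has components $j_T+\dddot x+O(\mathcal E)$ and $j_N+3\rho\ddot x+O(\mathcal E)$. The time derivative of the normal component is

$$O\big(v|\dddot s|+\ddot s^2+v^2|\ddot s|+v^4\big)=O(\mathcal E).$$

Rotation of $T,N$ also adds $O(\mathcal E)$ to the fourth derivative. On the support of $Y$ we have $\mathcal E\gtrsim v^{1/2}\delta$, which absorbs the lower-order terms in the derivatives of $Y(\varphi)N$.

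Next, $q=\ddot P/(1-\ddot h)$, with $|\ddot p|\lesssim v^2+\delta^2$ and $|\dddot p|\lesssim v^3+\delta^2B$. Because $\xi/D\le v^{1/2}$, replacing $\dot q,\ddot q$ by $\dddot P,P^{(4)}$ costs

$$O\big(\xi|p^{(4)}|+\xi|\dddot p|+|\dddot p|^2\big)=O(\mathcal E).$$

Therefore

$$\begin{aligned}\dot q&=(j_T+X''')T+(j_N+Y'''-3\rho I\operatorname{sgn}\sin\varphi)N+O(\mathcal E),\\ \ddot q&=\big(X''''+O(\mathcal E/D)\big)T+\big(Y''''+O(\mathcal E)\big)N.\end{aligned} \tag{11}$$

Up to $O(\xi)$, the horizontal parts of $b_1,b_2$ are given by (7) at $\psi=\varphi$. Also

$$\dot\vartheta=\Omega_3\big(1+O(|q|^2)\big)+O(|q||\dot q|),$$

so $\Omega_3-1$ and $\dot r/r$ are $O(\xi)$. These errors cost $O(\mathcal E)$ in (4b). The term $O(\mathcal E/D)$ is multiplied there by $|T\cdot b_2|\lesssim D$.

Now $j_T(1+X_0''')=j_TB_0$ and $|L_TB_0|\lesssim B_0$. Hence

$$\begin{aligned}F={}&\big[G_1+O(v^3B_0+v^{1/2}\delta^2B)\big]+\big[L_TX_2'''+L_NY'''+3\rho IG_*\big]\\&+O\big(|j_N|+v^4+v^{5/4}I+\delta^{\gamma+1}/K\big).\end{aligned} \tag{12}$$

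*Step 4: thrust limits.* The first bracket is positive for large $K$.

In cases 1 and 2, the second bracket is $\langle L_NY'''\rangle+O(vI)$. Here $\alpha(\gamma+1)\le4$ and $\alpha(\gamma-1)\le4/3<7/5$, so $vI\lesssim\delta^{\gamma+1}/K$. The same bound holds for $|j_N|$ and $v^4$. Thus the positive term of order $K^{-1/2}\delta^{\gamma+1}$ dominates, and $F>0$.

In case 3, the second bracket is at least $3\rho I\langle G_2\rangle\asymp Kv^4$. The remainder is $O(v^4)$, because $\delta^{\gamma+1}=o(v^4)$. Again $F>0$.

By (12), $F$ has integral $O(\delta^2)$ over unit intervals. Moreover $u_t-1=O(v^2+\delta^2)$ and $|\Omega_1\Omega_2|\lesssim\delta^2$. Equation (5) now gives $|\dot\vartheta-1|\lesssim\xi/K$. For large $K$ this strictly improves the assumption in Step 2, which therefore holds for all time.

Finally, $f_4=o(1)$ and $|\tau_2|\lesssim|\ddot q|+|\dot q|\lesssim K^{-1/2}$. So $f_1,f_3=\frac12+O(K^{-1/2})$, and (2) holds. By (10), $\dot s=\dot s_0+O(v^2)$, and the distance from $\mathcal C$ is at most $\max|Y|$. Fixing $K$ completes the proof. $\square$

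## V. Lower-bound analysis

Fix $\alpha\in[1,3/2]$ and $\theta\in(0,1)$. Put $\delta=\theta v^\alpha$ and $\varepsilon=\delta^5$, so that $\delta\le v\le\delta^{5/8}$ for small $v$. Throughout this section we consider an arbitrary $(\varepsilon,v)$-flight at large times.

The total thrust is only measurable, so we first remove its fast fluctuations.

**Lemma 2.** We have $|q|\lesssim v^{1/2}$, $\dot q=o(1)$, $|\ddot q|\lesssim1$ and $\Omega_3=1+o(1)$. There is a horizontal curve $\tilde P=P+O(\varepsilon)$ with four bounded derivatives such that $E=q-\ddot{\tilde P}$ is $o(|q|)+O(\varepsilon)$. Wherever $|q|\lesssim\nu^2$, with $v\le\nu=o(1)$,

$$|\dot E|\lesssim\nu^2|\dot q|+\nu^5,\qquad \operatorname{osc}E\lesssim\nu^2\operatorname{osc}q+\nu^5.$$

*Proof.* Since $\frac d{dt}|J\Omega|\le|\tau|-k|J\Omega|$, eventually $\Omega$ and $\dot\Omega$ are $O(1)$. Both $p$ and $\ddot p$ are bounded, hence so is $\dot p$. Interpolation for $y,y_v$ and G2 then give $|\dot p|\lesssim v$.

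Integrating $\ddot p$ over a time $v^{1/2}$ gives $v^{1/2}e_3-(\int u_t)\,b_3(t)=O(v)$. As $u_t\ge0$, this yields $|q|\lesssim v^{1/2}$, and the bounds on $\ddot q,\dot q$ follow. By (4a), $f_4$ has integral $o(1)$ over unit intervals. Also $u_t-1=-\ddot h+o(1)$ and $\dot h=o(1)$. Thus (5) gives $\Omega_3=1+o(1)$.

Regard $H$ as a function of horizontal position, through the coordinate $s$ on the current branch of the track. Let $\Phi$ have compact support, equal $|t|/2$ near zero, and be smooth elsewhere. Starting from $P_0=P$, define for $j=0,1$

$$\zeta_j=\frac{1-\nabla^2H(P_j)(\dot P_j,\dot P_j)}{1+\nabla H(P_j)\cdot q},\qquad P_{j+1}=P-\Phi*\big((\zeta-\zeta_j)q\big).$$

By (3),

$$\big(1+\nabla H(P_j)\cdot q\big)(\zeta_j-\zeta)=\frac{d^2}{dt^2}\big(h-H(P_j)\big)+\nabla H(P_j)\cdot\frac{d^2}{dt^2}(P_j-P).$$

Suppose $P_j=P+O(\varepsilon)$ is bounded in $W^{2+j,\infty}$. Then $(\zeta-\zeta_j)q$ is a sum of terms $A\ddot Z$, with $A$ bounded in $W^{2,\infty}$ and $Z=O(\varepsilon)$. The distribution $\ddot\Phi$ is a unit Dirac mass plus a smooth function. Two integrations by parts therefore give

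$$P_{j+1}=P+O(\varepsilon),\qquad \ddot P_{j+1}=\zeta_jq+O(\varepsilon)\ \text{ in }W^{2,\infty}.$$

So $P_{j+1}$ is bounded in $W^{3+j,\infty}$.

Take $\tilde P=P_2$. Then $E=(1-\zeta_1)q+O(\varepsilon)$ in $W^{2,\infty}$. The stated bounds follow from the formula for $\zeta_1$, since $|\dot P_1|\lesssim v$ and $|\ddot P_1|\lesssim|q|+\varepsilon$. $\square$

From now on $s,y$ are the coordinates of $\tilde P$. Interpolation gives $|y^{(j)}|\lesssim\varepsilon^{1-j/4}$. Set

$$\rho=\kappa\dot s,\qquad U=T\cdot\dot{\tilde P},\qquad a=T\cdot\ddot{\tilde P},\qquad \tilde P^{(3)}=wT+zN.$$

The speed $U$ obeys G2 up to $o(v)$. Differentiation gives

$$\begin{gathered}\dot U=a+\rho\dot y,\qquad \dot a=w+\rho(\ddot y+\rho U),\qquad z=\dddot y+\lambda,\\ \lambda:=\tfrac d{dt}(\rho U)+\rho a=3\kappa Ua+\kappa_sU^3+O(\varepsilon^{3/4}).\end{gathered} \tag{13}$$

Let $\psi$ be the angle from $T$ to the horizontal part of $b_1$. By Lemma 2, $\dot\psi=1+o(1)$. The $i$th *half-turn* is the interval on which $i\pi\le\psi\le(i+1)\pi$. Let $Q$ be a time primitive of $w$, and let $Q_i,\lambda_i$ be the values at $\psi=(i+\frac12)\pi$.

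Put $d=\operatorname{dist}(\psi,\pi\mathbb Z)$ and $\sigma=(\gamma-1)/2$. Call the flight *$\eta$-regular* on an interval if, on each half-turn in it,

$$|Q-Q_i|\le\eta^{2+\sigma}(\eta+d)^{-\sigma}. \tag{14}$$

By interpolation, (14) implies $|w|\lesssim\eta^{1+\sigma/2}(\eta+d)^{-\sigma/2}\le\eta$. Hence changing the phase by $O(\eta^{3/2})$ only changes the constant in (14).

By (13), $\operatorname{osc}Q\lesssim v^{1/2}$. So the flight is $\eta$-regular for some $\eta=o(1)$. The next lemma improves $\eta$.

**Lemma 3.** Suppose the flight is $\eta$-regular for $|t-t_0|\le v^{-31/32}$, where $\delta\le\eta=o(1)$. Assume that either

- (i) $\kappa<0$ at time $t_0$, or
- (ii) $\alpha(\gamma-1)<1$.

Fix $\iota\in(0,1/9]$, small enough in case (ii) that $\alpha(\gamma-1+\iota)<1$. Put $\Delta=\eta\delta^\gamma+\eta^{\gamma+1+\iota}$ and $\rho_0=(\kappa U)(t_0)$. Then on $|t-t_0|\le10$ the flight is $O(\Delta^{1/(\gamma+1)})$-regular, and

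$$|\rho_0(Q_i-Q_{i-1})|+\int|\lambda|\,dt\lesssim\Delta.$$

*Proof.* Put $\nu=\eta^{5/8}$. Then $v\le\nu$, $\eta^2\le\nu^3$ and $\varepsilon\le\nu^8$. We repeatedly use

$$\nu^5+\nu^3\eta^{1+\sigma/2}\lesssim\nu\eta^{2+\sigma}\le\eta^{\gamma+9/8}\le\Delta.$$

*Step 1: sizes.* Work in the middle half of the given interval. By (13) and (14), $a$ changes by $O(\nu^3)$ per unit time. Integrating $\dot U$ over a time $1/\nu$ gives $|a|\lesssim\nu^2$, and hence $|\lambda|\lesssim\nu^3$.

The vector $\ddot{\tilde P}=aT+(\ddot y+\rho U)N$ is thus $O(\nu^2)$, with oscillation $O(\nu^3)$. Lemma 2 yields

$$\begin{gathered}|q|\lesssim\nu^2,\qquad \operatorname{osc}q\lesssim\nu^3,\qquad |\dot q|\lesssim\eta^{1+\sigma/2}(\eta+d)^{-\sigma/2},\\ |\dot E|\lesssim\nu^2\eta,\qquad \operatorname{osc}E\lesssim\nu^5.\end{gathered} \tag{15}$$

Testing (4a) with a fixed nonnegative bump pairs $\dot q$ with a compactly supported Lipschitz vector. So $F$ has integral $O(\nu^3)$ over unit intervals.

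In (5), $u_t-1=-\ddot h+O(\nu^4)$. The derivative of $h-H(s)$ is $O(\nu^4)$. The second time derivative of $H(s)$ is $O(\nu^2)$ and changes by $O(\nu^3)$ per unit time. Solving (5), we find that on the window $|t-t_0|\le30$,

$$\Omega_3=\omega_0+O(\nu^3)\quad\text{for a constant }\omega_0=1+O(\nu^2).$$

Up to $O(\nu^3)$, the horizontal parts of $b_1,b_2$ therefore form an orthonormal pair rotating at rate $\omega_0$. Redefine $\psi$ on the window so that this pair is (7). This changes $\psi$ by $O(\nu^3)$. Now $\dot\psi=\omega_0-\rho$, so $\psi$ has four bounded derivatives and $|\dot\psi-1|+|\ddot\psi|\lesssim\nu$.

By (13), the derivative of $3\kappa Ua+\kappa_sU^3$ is

$$3\kappa Uw+\big[3\kappa a^2+6\kappa_sU^2a+(3\kappa^3+\kappa_{ss})U^4\big]+O(\nu^5).$$

The bracket equals a constant $\beta=O(\nu^4)$ up to $O(\nu^5)$. Integration by parts gives $\int(\kappa U-\rho_0)w\,dt=O(\nu^5)$. Hence, on the window,

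$$\lambda=\text{const}+\beta\psi+3\rho_0Q+O(\nu^5). \tag{16}$$

*Step 2: weighted balance.* For a smooth $\mu(\psi)$ supported in the window, (4a) gives

$$\int\mu F\,dt=\int\big(wT+(\dddot y+\lambda)N+\dot E\big)\cdot V\,dt+O\Big(\nu^3\!\int|\dot q|(|\mu|+|\mu'|)\,dt\Big), \tag{17}$$

where $V=(k\mu-\dot\psi\mu')\hat b_2-(\gamma-1)\omega_0\mu\hat b_1$. If $\dot\psi$ and $\omega_0$ are replaced by one, the components of $V$ become the formal adjoints $L_T^*\mu$ and $L_N^*\mu$.

On the $i$th half-turn, measure the phase from $i\pi$ and take $\mu=M\chi$. We require

$$\chi\in C_c^\infty(0,\pi),\qquad |\chi|+d|\chi'|\lesssim1,\qquad \int d\,|\chi''|\lesssim1.$$

By (8), $L_T^*(M\chi)=M\chi'\sin\psi$. The errors in (17) are as follows.

- The displayed remainder is $O(\nu^3\eta^{1+\sigma/2})$, since $d^{\gamma-2-\sigma/2}$ is integrable.
- The $\dot E$ term is $O(\nu^2\eta^\gamma)$ on $d\le\eta$. On $d\ge\eta$, integration by parts bounds it by $O(\nu^5\eta^{\gamma-2}\log(1/\eta))$. Both are $O(\Delta)$.
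- In the $w$ term, integrate by parts against $Q-Q_i$. Replacing $\dot\psi,\omega_0$ by one then costs $O\big(\nu\eta^{2+\sigma}\int d^{-\sigma}(d^{\gamma-2}+d^\gamma|\chi''|)\big)=O(\Delta)$.
- The $\dddot y$ term is $O(\varepsilon\|\mu\|_{W^{4,1}})$, by three integrations by parts.
- In the $\lambda$ term, use (16). Its part $3\rho_0(Q-Q_i)$ contributes $O(\nu\eta^{2+\sigma})$. Replacing $\dot\psi,\omega_0$ by one costs $O(\nu|\lambda_i|+\nu^5)$.

Consequently,

$$\begin{aligned}(-1)^i\!\int\mu F\,dt={}&\int wM\chi'\sin\psi\,dt+\int_0^\pi\big(\lambda_i+\beta(\psi-\tfrac\pi2)\big)L_N^*\mu\,d\psi\\&+O\big(\Delta+\nu|\lambda_i|+\varepsilon\|\mu\|_{W^{4,1}}\big).\end{aligned} \tag{18}$$

Let $\chi_0$ be a standard cutoff, zero for $d\le\delta/2$ and one for $d\ge\delta$. Put $W_i=\int M\chi_0F\,dt\ge0$. The first term of (18) is then $O(\eta\delta^\gamma)$, and $\|M\chi_0\|_{W^{4,1}}\lesssim\delta^{\gamma-4}$. Thus

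$$(-1)^iW_i=-c_0\lambda_i+c_1\beta+O(\Delta+\nu|\lambda_i|). \tag{19}$$

Here $c_0=\int M\chi_0G_*$ is positive and of order one by (8), and $c_1=O(1)$. Neither depends on $i$.

By (16), $\operatorname{osc}\lambda\lesssim\nu^4$. Using (19) for both parities of $i$ gives $|\lambda|\lesssim\Delta+\nu^4\lesssim\eta^{2+\sigma}$. So $\nu|\lambda_i|\lesssim\Delta$, and this term can be dropped from (18) and (19).

*Step 3: the sign of the curvature.* Put $I_i=(-1)^{i+1}(Q_i-Q_{i-1})$. Apply (17) to a fixed nonnegative bump with $\mu(i\pi)=1$, supported within distance one of $i\pi$. All terms except the $w$ term are $O(\eta^{2+\sigma})$.

By (14), $Q$ is within $O(\eta^{2+\sigma})$ in $L^1$ of a step from $Q_{i-1}$ to $Q_i$. At the step, $V\cdot T=(-1)^{i+1}(\gamma-1)\omega_0$. Therefore

$$0\le\int\mu F\,dt=(\gamma-1)\omega_0I_i+O(\eta^{2+\sigma}).$$

In case (i) this gives $\rho_0I_i\le O(\Delta)$. In case (ii) the same follows from $|\rho_0I_i|\lesssim v\eta^2\le\Delta$.

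On the other hand, (16) and (19) give

$$W_{i-1}+W_i-3c_0\rho_0I_i=-(-1)^i\pi c_0\beta+O(\Delta).$$

Each of the three terms on the left is at least $-O(\Delta)$. Using both parities shows that $|\beta|\lesssim\Delta$, and then

$$W_i+|\rho_0I_i|+|\lambda_i|\lesssim\Delta.$$

With (14) and (16), this also gives $\int|\lambda|\,dt\lesssim\Delta$.

*Step 4: improved regularity.* Let $\eta_1=4\Delta^{1/(\gamma+1)}\ge4\delta$, and take $\psi_*\in[\eta_1,\pi/2]$. Mollify the indicator of $[\psi_*,\pi/2]$ with a nonnegative even kernel of radius $l=(\varepsilon/\psi_*)^{1/4}\le\delta$, and call the result $\Theta$. Use (18) with

$$\chi(\psi)=\chi_0(\psi)\,\psi_*^{\gamma-1}\int_\psi^\pi\frac{\Theta(u)}{M(u)\sin u}\,du.$$

This function meets the requirements of Step 2. It also satisfies

$$0\le\chi\lesssim\chi_0,\qquad \|M\chi\|_{W^{4,1}}\lesssim\delta^{\gamma-4}+\psi_*^{\gamma-2}l^{-2}.$$

The left side of (18) is $O(W_i)=O(\Delta)$. The first term on the right is $-\psi_*^{\gamma-1}\int w\Theta\,dt+O(\eta\delta^\gamma)$.

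As a function of $\psi$, $Q$ has a Lipschitz derivative. Since the kernel is even, $\int w\Theta\,dt=Q_i-Q(\psi_*)+O(l^2)$. Hence

$$|Q(\psi_*)-Q_i|\lesssim\Delta\psi_*^{1-\gamma}+(\varepsilon/\psi_*)^{1/2}\lesssim\eta_1^{2+\sigma}\psi_*^{-\sigma}.$$

The same argument applies from the other end of the half-turn. Interpolation gives $|w|\lesssim\eta_1$ for $\eta_1\le d\le2\eta_1$. Since $w$ is Lipschitz, this also holds for $d\le\eta_1$. So (14) holds with $O(\eta_1)$ in place of $\eta$.

Finally, $\nu^3\le\eta_1^{3/2}$, so all conclusions transfer to the original phase. $\square$

**Theorem 1.** Under Assumption 1, for fixed $\Lambda>1$ and all sufficiently small $v$:

- **(a)** If $\kappa$ takes both signs, then $\varepsilon^*(v)\asymp v^{15/(\gamma+1)}$.
- **(b)** If $\kappa<0$ everywhere and (6) holds, then $\varepsilon^*(v)\asymp v^{\min\{20/(\gamma+1),\,15/2\}}$.
- **(c)** If $\kappa>0$ everywhere and (6) holds, then $\varepsilon^*(v)\asymp v^{15/2}$ for $\gamma<5/3$, and $\varepsilon^*(v)=0$ for $\gamma>5/3$.

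*Proof.* Proposition 1 gives the upper bounds. For a lower bound, let $5\alpha$ be the claimed exponent. Suppose that a $(\delta^5,v)$-flight exists with $\delta=\theta v^\alpha$.

Consider a time interval on which (i) or (ii) of Lemma 3 holds throughout. By Young's inequality, the lemma replaces $\eta$ by $C\delta+\eta/2$. It does so at the cost of shortening the interval by $O(v^{-31/32})$. After $O(\log(1/v))$ applications, $\eta\lesssim\delta$ and the total loss is $o(1/v)$. One more application gives

$$|Q_i-Q_{i-1}|\lesssim\delta^2,\qquad |\kappa|\,v\,|Q_i-Q_{i-1}|\lesssim\delta^{\gamma+1},\qquad \int_t^{t+1}|\lambda|\lesssim\delta^{\gamma+1}. \tag{20}$$

For (a), choose a closed arc with $\kappa<0$ whose endpoint curvatures have ratio greater than $2\Lambda^6$. Such an arc exists next to a zero of $\kappa$. By G2, $\kappa U^3$ changes by at least a constant times $v^3$ along it. This remains true after removing a time $o(1/v)$ at each end. By (13),

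$$\frac d{dt}(\kappa U^3)=U\lambda+O(v\varepsilon^{3/4}).$$

The passage lasts $O(1/v)$, so (20) gives $v^3\lesssim\delta^{\gamma+1}=\theta^{\gamma+1}v^3$. This is false for small $\theta$.

In (b), condition (i) holds at all large times. In (c) with $\gamma<5/3$, condition (ii) holds. By (13), $\dot a=w+\kappa^2U^3+o(v^3)$. Since $a$ is bounded, $Q$ decreases at a long-run average rate of at least a constant times $v^3$. Hence (20) gives

$$v^3\lesssim\delta^2,\qquad v^4\lesssim\delta^{\gamma+1}.$$

For small $\theta$, the first inequality fails if $\alpha=3/2$, and the second fails if $\alpha=4/(\gamma+1)$. $\square$

Theorem 1 thus solves Problem 1 up to constant factors for these classes of paths. Its lower bounds allow any initial state, any transient and full preview of the path.

## VI. Example

The vehicle simulated in [1] has $J=\operatorname{diag}(0.03,0.03,0.06)$, so $\gamma=2$. Its task is to fly a horizontal circle at constant speed. On that motion $q=\rho vN$ with $\rho=\kappa v$. Whenever $b_1=-T$, equation (4b) gives

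$$F=-\rho^2v\,(\gamma\Omega_3-\rho/r).$$

This is negative if $\Omega_3>|\rho|$. So the exact constant-speed motion then needs reversed thrust each time $b_1$ points backward along the path.

With nonnegative bounded thrusts and free timing, Theorem 1 applies at low speed. Condition (6) is automatic on a circle. The least radius has order $v^{20/3}$ when the circle is flown against the spin, and it is zero in the other direction. On a path whose ground track is a figure eight, it has order $v^5$ in both directions. There, the best lap time within a tube of radius $\varepsilon$, among slow flights obeying G2, has order $\varepsilon^{-1/5}$.

## VII. Conclusions

For slow flight with one failed rotor and nonnegative bounded thrusts, the least safety margin obeys the sharp laws of Theorem 1. The exponent depends on one inertia ratio and on how the ground track turns. It does not depend on the altitude profile.

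The constructed flights start from suitable spinning states, and we have not addressed their stabilization or motor dynamics. Three cases fall outside Theorem 1: curvature that vanishes without changing sign, one-signed curvature violating (6), and $\gamma=5/3$ with $\kappa>0$. For these we claim only the upper bounds of Proposition 1.
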